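\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The Critical Scanning Speed of Consensus Systems\\ with Rotating Sensors of Finite Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study agents in the plane that are attracted by the agents they see in a rotating sector of finite range. At every fixed configuration, the weights are symmetric on average over time. We show that this does not ensure convergence, and we determine the order of the rotation speed that does. For every aperture below $360^\circ$ and every Lipschitz, non-increasing weight profile of finite range, the critical speed is $\Theta(n)$ for $n$ agents, as $n\to\infty$. If the range is cut off sharply and the aperture is below $90^\circ$, no speed suffices: at every sufficiently high common speed, five agents oscillate forever from an open set of initial positions and sensor orientations. If the cutoff is tapered over a small width $\delta$ and the aperture is below $72^\circ$, the critical speed is $\Theta(n/\delta)$. All our examples use commensurate rotation speeds.
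\end{abstract}

\section{Introduction}

Let $n$ agents have positions $x_i$ in the plane, identified with $\C$, and move according to
\begin{equation}\label{eq:sys}
\dot x_i=\sum_{j=1}^n a_{ij}(t,x)(x_j-x_i).
\end{equation}
Each agent carries a sensor whose field of view is a sector turning at constant speed. The weight $a_{ij}$ is a function of the distance $|x_j-x_i|$ when $j$ lies in the sector of $i$, and is zero otherwise. The aperture of the sector and the function of the distance are the same for all agents.

With omnidirectional sensors, the weights would be symmetric and every trajectory would converge \cite{HT}. With rotating sensors, two agents look at each other at different moments, and one of them may have left the range by the time the other looks. We show that this can happen at every revolution, forever. We also show that it cannot prevent convergence when the weights fade in a Lipschitz way with distance and the sensors turn fast enough. The two results match up to a constant factor.

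After reviewing earlier work, we state the results in Section~\ref{sec:main}. Section~\ref{sec:ex} constructs the oscillating systems, Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:ccl} concludes.

\subsection*{State of the art}

Hendrickx and Tsitsiklis \cite{HT} proved convergence under cut-balance, which requires the influences crossing any cut in the two directions to stay within a ratio $K$. Martin and Girard \cite{MG} let $K$ grow slowly, assuming persistent connectivity. Martin and Hendrickx \cite{MH} showed that it is enough to balance the integrals of the weights over consecutive time windows, provided these integrals are bounded by a constant $M$. Later work allows an additive error in the balance \cite{PFT}, treats delays \cite{PC}, or replaces balance by connectivity of weak limits of the weights \cite{BCGR}. For state-dependent weights, the hypotheses of these results must hold along the trajectory.

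Asadi, Ajorlou and Aghdam \cite{AAA} steer agents with limited fields of view to global consensus by rotating the fields fast enough. Our question differs in that agents out of range ignore each other, so the limit may consist of several clusters.

Non-convergent trajectories were found recently for discrete-time Hegselmann--Krause models with unequal radii \cite{ET,HOW,PZ}. The examples of Proskurnikov and Zabarianska \cite{PZ} are the closest to our first one, since they also have one agent moving among four stationary ones. In those models the asymmetry is part of the interaction rule. An agent oscillating between two others appears in \cite{MH}, where it relies on unbounded integral weights. Our weights are bounded and our agents share one radius. We know of no earlier example of non-convergence for rotating sensors of this kind.

\subsection*{Reciprocity at frozen states}

Rotating sensors are one of the motivations given in \cite{MH} for non-instantaneous reciprocity. If the sensors have a common period $T$, then for every \emph{fixed} configuration $x$ and every $t$,
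\begin{equation}\label{eq:frozen}
\int_t^{t+T}a_{ij}(s,x)\,ds=\int_t^{t+T}a_{ji}(s,x)\,ds\le T .
\end{equation}
The hypotheses of \cite[Theorem~1]{MH} thus hold at every frozen state, with $K=1$ and $M=T$. A version of that theorem requiring only \eqref{eq:frozen} would be valuable, because \eqref{eq:frozen} can be read off the design without solving the equations.

\subsection*{Contributions}

No such version exists in general, even for five agents and arbitrarily small $M$ (Theorem~\ref{th:narrow}). For rotating sensors with a Lipschitz profile, convergence does hold when the periods are at most a small multiple of $1/n$ (Theorem~\ref{th:fast}). This order is optimal for \emph{every} such profile and \emph{every} aperture short of a full turn (Theorem~\ref{th:main}).

One of our examples builds on cyclic pursuit \cite{MBF}. The convergence proof starts from the near-identity change of variables of averaging theory \cite{Khalil} and from the decrease of convex sums under symmetric interactions (see e.g.\ \cite{HO}). Its main new ingredient is a Lyapunov function that controls the attraction on each agent, weighted by the number of agents nearby (Lemma~\ref{lem:lyap}).

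\section{Problem Statement and Main Results}\label{sec:main}

Fix an \emph{aperture} $\alpha\in(0,2\pi)$. The sensor of agent $i$ has orientation $\theta_i(t)=\theta_i(0)+\omega_it$ and covers the bearings in $(\theta_i(t),\theta_i(t)+\alpha)$. Let $g$ be the $2\pi$-periodic indicator function of $(0,\alpha)$. The weights in \eqref{eq:sys} are
\begin{equation}\label{eq:weights}
a_{ij}(t,x)=g\big(\arg(x_j-x_i)-\theta_i(t)\big)\,f(|x_j-x_i|),
\end{equation}
with $a_{ij}=0$ if $x_i=x_j$. A \emph{trajectory} is a locally absolutely continuous function on $[0,\infty)$ that satisfies \eqref{eq:sys} almost everywhere. The following assumption holds throughout.

\begin{assumption}[Finite range]
The \emph{profile} $f$ is non-increasing, with $f(0)=1$, $f>0$ on $[0,1)$ and $f=0$ on $[1,\infty)$.
\end{assumption}

We write $h(r)=rf(r)$ and $F(z)=f(|z|)z$. Two examples are the \emph{sharp} profile $f_0$, equal to $1$ on $[0,1)$, and the \emph{tapered} profile $f_\delta$, equal to $\min\{1,(1-r)/\delta\}$ on $[0,1)$, where $0<\delta\le1$.

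Given $\alpha$ and $f$, the \emph{critical speed} $\omega^*(n)$ is the supremum of $\min_i|\omega_i|$ over all systems of $n$ agents that have a non-convergent trajectory. It is $0$ if there is no such system.

\begin{theorem}\label{th:main}
For every $\alpha\in(0,2\pi)$ and every Lipschitz profile $f$, there are $c,C>0$ and $n_0$ such that
\[
cn\le\omega^*(n)\le Cn\qquad\text{for all }n\ge n_0 .
\]
One can take $n_0=5$ if $\alpha\le\pi/2$. The lower bound comes from periodic trajectories whose rotation speeds are integer multiples of one value, and are all equal if $\alpha<\pi/2$.
\end{theorem}

For narrow sensors we can say more. Call a non-constant periodic trajectory \emph{robust} if, at some time, every sufficiently small change of all positions and orientations produces a unique trajectory, which tends to a non-constant periodic one. The rotation speeds are not perturbed.

\begin{theorem}\label{th:narrow}
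a) Let $\alpha<\pi/2$ and $f=f_0$. For every sufficiently large $\omega$, there is a system of five agents, all rotating at speed $\omega$, with a robust periodic trajectory. In particular, $\omega^*(n)=\infty$ for $n\ge5$.

b) Let $\alpha<2\pi/5$. There are $c,C,\delta_0>0$, depending only on $\alpha$, such that for $f=f_\delta$ with $0<\delta\le\delta_0$,
\[
cn/\delta\le\omega^*(n)\le Cn/\delta\qquad\text{for all }n\ge6 .
\]
The lower bound uses equal speeds, and a robust trajectory when $n=6$.
\end{theorem}

Both upper bounds follow from the next result, which assumes no relation between the speeds.

\begin{theorem}\label{th:fast}
Suppose that $f$ is $L$-Lipschitz and that $f(r)\ge1-L_0r$ for all $r\ge0$. There is a constant $C_0$, depending only on $L_0$, such that if
\[
\min_i|\omega_i|\ge C_0Ln/\alpha ,
\]
then every trajectory has finite length, and hence converges. Any two limit positions are equal or at distance at least $1$.
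\end{theorem}

Necessarily $L,L_0\ge1$. One can always take $L_0=L$, and for $f_\delta$ one can take $L_0=1$ and $L=1/\delta$.

\begin{remark}
The proof of Theorem~\ref{th:fast} allows the factor $g$ to take any value in $[0,1]$ when an agent lies on the edge of a sector. The theorem therefore also covers Filippov solutions, which exist from every initial state \cite{Filippov}. By rescaling time, it also shows that a speed independent of $n$ suffices if the weights are divided by $n$.
\end{remark}

\section{Examples}\label{sec:ex}

Each example has \emph{anchors}, which never move, and \emph{mobile} agents. Distinct anchor positions are more than $1$ apart. The mobile agents are attracted by the anchors, but are out of range whenever an anchor looks toward them.

\subsection{Apertures below a right angle}

One mobile agent runs around a small regular $k$-gon, and each side is the result of a pull by one anchor. The pull that precedes that of a given anchor is what brings the agent into the range of this anchor. The anchor looks just before this happens.

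Let $k\in\{4,5\}$ and suppose that $\alpha<\beta:=2\pi/k$. Set
\[
\zeta=e^{\ii\beta},\qquad \sigma=\min\{\alpha,(\beta-\alpha)/2\},\qquad \kappa=\sigma/(2\alpha).
\]
Fix $s_0\in(0,1/20]$ such that $\psi:=\arcsin(3s_0)<(\beta-\alpha)/4$.

\begin{proposition}\label{pr:polygon}
Let $0<s\le s_0$ and $0<r<1<|r+\kappa s\zeta|$. Then there is a system of $k+1$ agents, all rotating at speed
\begin{equation}\label{eq:omega}
\omega=\alpha\Big/\int_{r-s}^{r}\frac{d\rho}{h(\rho)},
\end{equation}
with a non-constant periodic trajectory. This trajectory is robust if $f=1$ on $[0,r']$ for some $r'>r$.
\end{proposition}

\begin{IEEEproof}
Let $w_l=s\zeta^l/(\zeta-1)$, so that $w_{l+1}-w_l=s\zeta^l$ and $|w_l|\le s$. Place the anchors at $p_l=w_l+r\zeta^l$. Since $r>1-s\ge0.95$, distinct anchors are at distance at least $2r\sin(\pi/5)-2s>1$. From any point of the polygon with vertices $w_l$, the bearing of $p_l$ is within $\psi$ of $l\beta$. As $\beta-2\psi>\alpha$, a sector based at such a point contains at most one anchor.

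\emph{The mobile agent.} Give it the sector $(\omega t-\alpha,\omega t)$, and suppose that it is at $w_l$ when $\omega t=l\beta$. Moving toward $p_l$ leaves the bearing of $p_l$ equal to $l\beta$. The agent therefore sees $p_l$ for $\omega t\in(l\beta,l\beta+\alpha)$, and we call this interval pull $l$. By \eqref{eq:omega}, the distance to $p_l$ decreases from $r$ to $r-s$, so the agent reaches $w_{l+1}$. From there, $p_l$ and $p_{l+1}$ have bearings $l\beta$ and $(l+1)\beta$. The agent thus sees nothing and rests until pull $l+1$. Its motion is periodic.

\emph{The anchors.} By symmetry it suffices to consider $p_0$. During pull $-1$ and the rest before it, the mobile agent is at $w_0-a\zeta^{-1}$, where $a\in[0,s]$ is the length still to be covered. Its distance to $p_0$ is $|r+a\zeta|$. Since $\cos\beta\ge0$, this exceeds $1$ as long as $a\ge\kappa s$.

Because $f$ is non-increasing, the speed at any moment of a pull is at least $(r-s)/r\ge1/2$ times the speed at any earlier moment of that pull. The last fraction $\sigma/\alpha$ of its duration therefore covers a length at least $\kappa s$. Hence the mobile agent is at distance more than $1$ from $p_0$ whenever
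\[
\omega t\in J:=[\alpha-2\beta,\ \alpha-\beta-\sigma]\pmod{2\pi}.
\]
The length of $J$ is $\beta-\sigma>\alpha+2\psi$. Seen from $p_0$, the mobile agent always has a bearing in $[\pi-\psi,\pi+\psi]$. The sector of $p_0$ meets this arc only during an interval of values of $\omega t$ of length $\alpha+2\psi$ per revolution. We choose its initial orientation so that this interval lies in the interior of $J$. Then $p_0$ never moves.

\emph{Robustness.} Suppose that $f=1$ on $[0,r']$. Perturb all positions and orientations by at most $\eps$ in the middle of a rest. As long as the anchors are still, the mobile agent sees one anchor at a time, at a constant bearing. Its motion is thus uniquely determined. Pull $l$ lasts exactly $\alpha/\omega$ and acts as
\[
z\mapsto p_l+e^{-\alpha/\omega}(z-p_l),
\]
where $p_l$ is now the perturbed anchor. This is a convex combination of $z$ and $p_l$, so by induction every resting point is within $\eps$ of its nominal value. The starting time of a pull is determined by the bearing from the resting point, so it is within $O(\eps)$ of its nominal value. The whole motion is then within $O(\eps)$ of the nominal one, uniformly in time. The inequalities that keep the anchors still are strict, so they persist for small $\eps$. Finally, the map over one revolution is a contraction, and its fixed point gives the limiting periodic motion.
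\end{IEEEproof}

\subsection{The right angle}

When $\alpha=\pi/2$, consecutive pulls around the square may overlap. We close the orbit by a fixed point argument, and we turn the sensors of the anchors in the opposite direction.

\begin{proposition}\label{pr:right}
If $\alpha=\pi/2$ and $f$ is Lipschitz, then for some $\omega>0$ there is a system of five agents with speeds $\pm\omega$ that has a non-constant periodic trajectory.
\end{proposition}

\begin{IEEEproof}
Let $s=1/10$ and $p_0=1-s$. Take $\eps>0$ small, then $\omega\in(0,\eps]$ small in terms of $\eps$, and let $\tau=\pi/(2\omega)$. For $(\rho,\varphi)\in B:=[1-\eps^2,1]\times[0,\eps]$, put $p_1=\ii\rho e^{\ii\varphi}$. Consider a mobile agent $z$ with sector $(\omega t,\omega t+\pi/2)$ and $z(0)=0$, in the presence of $p_0$ and $p_1$ only. We construct its motion on $[-\tau,0]$ backward in time, so that visible anchors repel it.

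The first stage lasts until $\re z=-3\eps$. The anchor $p_0$ pushes with velocity $-h(1-s)+O(\eps)$. Neither anchor can make $\im z$ positive, so $\im(p_1-z)\ge1-2\eps^2$ and the push of $p_1$ is $O(\eps^2)$. This stage thus takes time $O(\eps)$, and $0\le-\im z=O(\eps^3)$. In particular, $p_0$ is indeed visible for $t<0$. The bearing of $p_1$ decreases at rate $h(1-s)+O(\eps)>\omega$. It therefore crosses the edge of the sector at most once, transversally, and the motion depends continuously on $(\rho,\varphi)$.

In the second stage $p_1$ is out of range, since $|p_1-z|^2\ge4\eps^2+(1-2\eps^2)^2>1$. The agent recedes from $p_0$ along a straight line, and $p_0$ has a constant bearing $\varphi'$ with $0\le\varphi'=O(\eps^3)$. At time $-\tau+\varphi'/\omega$ the anchor leaves the sector and the agent stops. Thus $p_0-z(-\tau)=\rho'e^{\ii\varphi'}$, where $\rho'\in[1-\eps^2,1]$ if $\omega$ is small enough.

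The map $(\rho,\varphi)\mapsto(\rho',\varphi')$ sends $B$ continuously into itself. Take a fixed point, which exists by Brouwer's theorem. The quarter turn $\mathcal R(w)=\ii(w-z(-\tau))$ then sends $p_0$ to $p_1$ and $z(-\tau)$ to $z(0)$. Define $p_l=\mathcal R^l(p_0)$ and extend $z$ by $z(t+\tau)=\mathcal R(z(t))$.

The two new anchors are invisible on $[-\tau,0]$. Indeed, the sector then points into the open right half-plane, and $p_2$ is close to $-1+\ii s$. Also, $p_3-z(-\tau)=-\ii p_0$ is purely imaginary while $\re z$ is non-decreasing in $t$. By symmetry, $z$ solves its equation at all times.

It remains to keep the anchors still. As $\eps\to0$, the distance between consecutive anchors tends to $\sqrt{1+(1-s)^2}>1$. Over the four quarters of $\omega t\in[-\pi,\pi]$, the agent follows, up to $o(1)$, the four segments
\[
-s+\ii s\ \to\ -s\ \to\ 0\ \to\ \ii s\ \to\ -s+\ii s .
\]
Write its bearing from $p_0$ as $\pi-\psi(t)$, so that $|\psi|\le1/5$. On the first segment, the agent is in range of $p_0$ only within $o(1)$ of the endpoint. There $\psi=o(1)$ and $\omega t=-\pi/2-o(1)$, because the second half of a segment is covered in time $O(1)$. On the second segment $\psi=o(1)$, and on the fourth $\psi\ge\arctan s-o(1)$. Hence, whenever the agent is in range of $p_0$,
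\[
-\pi/2-o(1)\le\omega t-\psi(t)\le\pi-\arctan s+o(1).
\]
Relative to a sensor turning at speed $-\omega$, its bearing at these times stays in an arc of length less than $3\pi/2$. We orient the sector of $p_0$ outside this arc, and treat the other anchors by symmetry.
\end{IEEEproof}

\subsection{Apertures above a right angle}

A wide sensor has a narrow blind sector, so each visit to the range of an anchor must be brief. We use a large ring in which every mobile agent pursues its successor and keeps its predecessor in its blind sector. Such a ring spirals slowly inward. Anchors placed outside restore its radius as the agents graze their ranges.

\begin{proposition}\label{pr:ring}
If $\pi/2<\alpha<2\pi$ and $f$ is Lipschitz, then for some $\Omega>0$ and some integer $N$ there is a system with speeds $\Omega$ and $N\Omega$ that has a non-constant periodic trajectory.
\end{proposition}

\begin{IEEEproof}
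We take $N$ large, and then an integer $m$ large in terms of $N$ and $f$. The constants in $O(\cdot)$ are absolute. Set
\[
\gamma=\pi/N,\quad \zeta=e^{2\ii\gamma},\quad b=2\sin\gamma,\quad R=1/b-1/2,\quad \Delta=2\gamma\tan\gamma .
\]
Place $m$ anchors at each point $p_l=(R+1)\zeta^l$. These points are at least $1+b/2$ apart. The $N$ mobile agents will be at $\zeta^lz(t)$, where
\begin{equation}\label{eq:ring}
\dot z=F\big((\zeta-1)z\big)+m\sum_{l=0}^{N-1}F(p_l-z).
\end{equation}

\emph{Geometry.} Write $z=re^{\ii\vartheta}$ and $r=Re^u$. We work in the annulus $0\le u\le4\Delta$, where $r-R=O(\gamma)$. Consecutive mobile agents are at distance $br=1-b/2+O(\gamma^2)<1$. Other pairs of mobile agents are at distance at least $2br\cos\gamma>1$.

For $|\vartheta|\le\gamma$, the distance $D=|p_0-z|$ satisfies
\[
D^2=(R+1-r)^2+4r(R+1)\sin^2(\vartheta/2).
\]
Thus $D\le1$ forces $\vartheta=O(\gamma^{3/2})$, and by symmetry no other $p_l$ is in range. In the part of the annulus where $\vartheta=O(\gamma^{3/2})$, we have
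\begin{equation}\label{eq:geom}
p_0-z=1+O(\sqrt\gamma),\qquad bz=1+O(\gamma),\qquad \partial D/\partial r\le-1/2 .
\end{equation}
Put $\lambda=mf(D)/f(br)$. Dividing \eqref{eq:ring} by $z$ gives, for $|\vartheta|\le\gamma$,
\begin{equation}\label{eq:polar}
\dot u+\ii\dot\vartheta=bf(br)\big[-\sin\gamma+\ii\cos\gamma+\lambda\big(1+O(\sqrt\gamma)\big)\big].
\end{equation}

\emph{A closed orbit.} Start at $\vartheta=\gamma$ with $u\in[0,2\Delta]$, and follow \eqref{eq:ring} backward in time. Initially $\lambda=0$. Wherever $\lambda\ge1$, \eqref{eq:geom} and \eqref{eq:polar} give $\dot r>0$ and $\dot D<0$. Since $f$ is non-increasing, $\lambda$ cannot increase in backward time at such points. So $\lambda\le1$ throughout, and therefore
\begin{equation}\label{eq:bounds}
\dot\vartheta\ge\tfrac12bf(br)\cos\gamma,\qquad \frac{du}{d\vartheta}\ge-2\tan\gamma,\qquad D\ge1-\eps_m .
\end{equation}
Here $\eps_m\to0$ as $m\to\infty$, because $f(D)\le1/m$.

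By \eqref{eq:bounds}, $u$ gains at most $2\Delta$ before $\vartheta$ reaches $-\gamma$. It cannot become negative, since at $u=0$ we have $\lambda=0$ and $u$ increases in backward time. The solution thus stays in the annulus. At $\vartheta=0$ we have $r-R=1-D\le\eps_m$, so $u\le\Delta$ for large $m$. Hence $u\in[0,2\Delta]$ at $\vartheta=-\gamma$. This defines a continuous map of $[0,2\Delta]$ into itself. A fixed point yields a solution of \eqref{eq:ring} with $z(t+\tau)=\zeta z(t)$ for some $\tau>0$.

\emph{Visits are brief.} This solution enters the range of $p_0$, since otherwise $u$ would decrease strictly. Let $[\vartheta_1,\vartheta_2]\subset[-\gamma,\gamma]$ be the smallest closed interval containing the angles at which $D<1$. Its length is $O(\gamma^{3/2})$, and $D=1$ at both ends. The condition $D\le1$ reads
\[
Re^u+(R+2)e^{-u}\le2(R+1)\cos\vartheta ,
\]
which defines a convex set in the coordinates $(\vartheta,u)$. Let $\hat u$ be the affine function of $\vartheta$ that agrees with $u$ at $\vartheta_1$ and $\vartheta_2$, and let $\hat r=Re^{\hat u}$. The graph of $\hat u$ over $[\vartheta_1,\vartheta_2]$ lies in that convex set. The last inequalities of \eqref{eq:geom} and \eqref{eq:bounds} then give $r\le\hat r+2\eps_m$. So $f(br)\ge f(b\hat r)/2$ on this interval for large $m$.

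Let $W$ be the mean of $1/(b\cos\gamma\,f(bRe^u))$ over the values of $u$ between $u(\vartheta_1)$ and $u(\vartheta_2)$. By \eqref{eq:bounds}, crossing $[\vartheta_1,\vartheta_2]$ takes time at most $4(\vartheta_2-\vartheta_1)W$. From $\vartheta_2$ to $\vartheta_1+2\gamma$ no anchor is in range, so $u$ is affine in $\vartheta$ and runs through the same values. That part takes time exactly $(2\gamma-\vartheta_2+\vartheta_1)W$. The visit to $p_0$ is therefore contained in a time interval of length $O(\sqrt\gamma)\,\tau$.

\emph{The sensors.} Choose the origin of time so that $\arg z(0)=0$, and let $\Omega=2\gamma/\tau$. Then $\arg z(t)=\Omega t+O(\gamma)$. Seen from $z$ and measured from the direction $\Omega t$, the successor has bearing $\pi/2+O(\gamma)$, the predecessor has bearing $-\pi/2+O(\gamma)$, and any anchor in range has bearing $O(\sqrt\gamma)$. Give mobile agent $l$ the orientation $\Omega t+2l\gamma-\theta$, where $\theta=(\alpha-\pi/2)/3$. We have $0<\theta<\pi/2<\alpha-\theta<3\pi/2$. For large $N$, each mobile agent thus sees its successor and the anchors in range, but not its predecessor. Its equation is then \eqref{eq:ring}, rotated by $\zeta^l$.

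Give the anchors the speed $2\pi/\tau=N\Omega$. Since $\zeta^lz(t)=z(t+l\tau)$, all visits to $p_0$ occur, modulo $\tau$, in one interval of length $O(\sqrt\gamma)\,\tau$, at bearings $\pi+O(\sqrt\gamma)$. Relative to a sensor at $p_0$, they lie in an arc of length $O(\sqrt\gamma)$. For large $N$ this is less than $2\pi-\alpha$, and we place the blind sector over that arc. The other anchors are treated by symmetry.
\end{IEEEproof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:fast}}

We change variables so that \eqref{eq:sys} becomes a perturbation of the symmetric system. The size of the perturbation is governed by the attraction on each agent multiplied by the number of agents near it. The following lemma shows that the symmetric system dissipates this very quantity. For $y\in\C^n$, let
\[
v_i(y)=\sum_j|F(y_j-y_i)|,\qquad d_i(y)=\#\{j:|y_j-y_i|\le2\}\ge1 .
\]

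\begin{lemma}\label{lem:lyap}
Suppose that $f(r)\ge1-L_0r$ for all $r\ge0$. There are a constant $C_1$, depending only on $L_0$, and a locally Lipschitz function $V:\C^n\to[0,\infty)$ with the following property. If $y$ is locally absolutely continuous and $\dot y_i=\sum_jF(y_j-y_i)+e_i$, then almost everywhere
\[
\frac{d}{dt}V(y)\le-\sum_id_i(y)v_i(y)+C_1n\sum_i|e_i| .
\]
\end{lemma}

\begin{IEEEproof}
In this proof, $C$ denotes constants depending only on $L_0$. Let $z_{ij}=y_j-y_i$, $f_{ij}=f(|z_{ij}|)$, and
\[
q_i=\sum_jf_{ij}|z_{ij}|^2,\qquad \eps_i=q_i+|e_i|,\qquad D_i=\#\{k:|z_{ik}|\le9\}.
\]
Put $Y=\sum_id_iv_i$, $Q=\sum_iD_iq_i$ and $E=\sum_i|e_i|$. For any smooth real function $\phi$ on the plane, the symmetry $f_{ij}=f_{ji}$ gives
\begin{equation}\label{eq:sym}
\sum_i\langle\nabla\phi(y_i),\dot y_i\rangle
=-\frac12\sum_{i,j}f_{ij}\langle\nabla\phi(y_j)-\nabla\phi(y_i),z_{ij}\rangle+\sum_i\langle\nabla\phi(y_i),e_i\rangle .
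\end{equation}

\emph{Step 1: a convex function.} Let $V_1=\sum_{i,k}\sqrt{1+|z_{ik}|^2}$. Its derivative is twice the sum over $k$ of the left side of \eqref{eq:sym}, taken with $\phi(w)=\sqrt{1+|w-y_k|^2}$. This function is convex, has gradient of norm at most $1$, and has Hessian at least $c_1=101^{-3/2}$ within distance $10$ of $y_k$. Keeping the terms with $|z_{ik}|\le9$, we obtain
\begin{equation}\label{eq:V1}
\dot V_1\le-c_1Q+2nE .
\end{equation}
This controls the pairs whose distance is bounded below. For close pairs, $Q$ is quadratic in the distance whereas $Y$ is linear, so a second function is needed.

\emph{Step 2: a local measure of spread.} Let $\rho=1/(20L_0)$, so that $f\ge1/2$ on $[0,10\rho]$. Fix smooth radial functions $\chi,\eta,\xi$ with values in $[0,1]$. They equal $1$ up to the radii $2\rho$, $4\rho$, $3$ respectively, and vanish from the radii $3\rho$, $5\rho$, $4$ on. Given a point $p$, write $\chi_i=\chi(y_i-p)$, and similarly $\eta_i$ and $\xi_i$. Define
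\[
S=\sum_{i,j}\chi_i\chi_j|z_{ij}|,\quad \mu=\sum_k\eta_k,\quad \nu=\sum_k\xi_k,\quad U=\frac{\nu S}{1+\mu},\quad
\mathcal E=\sum_{i:\,|y_i-p|\le5}\eps_i .
\]
We have $S\le\mu^2$ and $\mu\le\nu$, and $\mu\ge1$ whenever $S>0$. We claim that
\begin{equation}\label{eq:U}
\dot U\le-\tfrac12\nu S+C\nu\mathcal E .
\end{equation}

Apply \eqref{eq:sym} to $\eta(\cdot-p)$ and $\xi(\cdot-p)$. Their gradients and Hessians are bounded, and nonzero terms involve only agents within distance $5$ of $p$. Hence
\begin{equation}\label{eq:counts}
|\dot\mu|+|\dot\nu|\le C\mathcal E .
\end{equation}

Let $I=\{i:|y_i-p|\le3\rho\}$. For $i\in I$ and any $k$, we have
\[
\eta_k\le2f_{ik}\qquad\text{and}\qquad|f_{ik}-\eta_k|\le f_{ik}|z_{ik}|/\rho .
\]
The first inequality holds because $\eta_k>0$ implies $|z_{ik}|\le8\rho$. It implies the second when $|z_{ik}|>\rho$. When $|z_{ik}|\le\rho$, we have $\eta_k=1$ and $1-f_{ik}\le L_0|z_{ik}|\le2L_0f_{ik}|z_{ik}|$. It follows that
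\begin{equation}\label{eq:local}
\Big|\dot y_i-\sum_k\eta_kz_{ik}\Big|\le C\eps_i\qquad(i\in I).
\end{equation}
Subtracting two such estimates gives $|\dot z_{ij}+\mu z_{ij}|\le C(\eps_i+\eps_j)$ for $i,j\in I$, and so
\[
\frac{d}{dt}|z_{ij}|\le-\mu|z_{ij}|+C(\eps_i+\eps_j).
\]
For $i\in I$, let $s_i=\sum_k\eta_k|z_{ik}|$. Then $\sum_j\chi_j|z_{ij}|\le s_i\le\mu$, and $s_i^2\le2\mu q_i$ by the Cauchy--Schwarz inequality. By \eqref{eq:local}, $|\dot\chi_i|\le C(s_i+\eps_i)$. For $i\notin I$ we have $\chi_i=\dot\chi_i=0$. Therefore
\[
\dot S\le-\mu S+C\mu\sum_{i\in I}\eps_i+C\sum_{i\in I}(s_i+\eps_i)s_i\le-\mu S+C\mu\mathcal E .
\]
Combining this with \eqref{eq:counts} and $S\le\mu^2$, we get
\[
\dot U\le\frac{\nu\dot S}{1+\mu}+\mu|\dot\nu|+\nu|\dot\mu|\le-\frac{\mu}{1+\mu}\,\nu S+C\nu\mathcal E ,
\]
which proves \eqref{eq:U}.

\emph{Step 3: summation.} Let $V_2=\sum_pU_p$, where $p$ runs over the grid $\rho\mathbb Z^2$. This sum is locally finite. Each agent is within distance $5$ of at most $C$ grid points, and $\nu_p\le D_i$ when $|y_i-p|\le5$. Thus $\sum_p\nu_p\mathcal E_p\le C(Q+nE)$.

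At a grid point $p$ nearest to $y_i$, we have $\nu_p\ge d_i$, and $\chi_i=\chi_j=1$ for all $j$ with $|z_{ij}|\le\rho$. The other agents $j$ contribute at most $q_i/\rho$ to $v_i$. Since $d_i\le D_i$, this gives
\[
\sum_p\nu_pS_p\ge\sum_id_i\sum_{j:\,|z_{ij}|\le\rho}|z_{ij}|\ge Y-Q/\rho .
\]
Summing \eqref{eq:U} now yields $2\dot V_2\le-Y+C(Q+nE)$. By \eqref{eq:V1}, the function $V=2V_2+(C/c_1)V_1$ has the required property.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fast}]
Let $\omega=\min_i|\omega_i|$ and $\bar g=\alpha/(2\pi)$. The function $G(\phi)=\int_0^\phi(g-\bar g)$ is $2\pi$-periodic, piecewise affine and $1$-Lipschitz, and $0\le G\le2$. The map $F$ is $2L$-Lipschitz. For a trajectory $x$, write $v_i=v_i(x)$, so that $|\dot x_i|\le v_i\le n$. Set
\[
\phi_{ij}=\arg(x_j-x_i)-\theta_i,\qquad H_{ij}=G(\phi_{ij})F(x_j-x_i),\qquad y_i=x_i+\frac1{\omega_i}\sum_jH_{ij},
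\]
with $H_{ij}=0$ when $x_i=x_j$. The map $(z,\theta)\mapsto G(\arg z-\theta)F(z)$ is Lipschitz, so $y$ is locally absolutely continuous.

For $C_0$ large, $|y_i-x_i|\le2v_i/\omega\le1/2$. Write $i\sim j$ if $|y_j-y_i|\le2$. Unless $i\sim j$, the two agents are out of range in both $x$ and $y$. In all cases,
\begin{equation}\label{eq:FF}
|F(x_j-x_i)-F(y_j-y_i)|\le\frac{4L}{\omega}(v_i+v_j).
\end{equation}

At almost every time with $0<|x_j-x_i|<1$, we have $\frac d{dt}G(\phi_{ij})=(g(\phi_{ij})-\bar g)\dot\phi_{ij}$. This includes the times when $\phi_{ij}$ is at a corner of $G$, because both sides vanish almost everywhere on a level set of $\phi_{ij}$. Using $|F(z)|\,|\frac d{dt}\arg z|\le|\dot z|$, we obtain
\[
\big|\dot H_{ij}+\omega_i(g(\phi_{ij})-\bar g)F(x_j-x_i)\big|\le(1+4L)|\dot x_j-\dot x_i|\le5L(v_i+v_j).
\]
At almost all other times, $F(x_j-x_i)$ and $\dot H_{ij}$ both vanish. Together with \eqref{eq:FF}, this gives
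\[
\dot y_i=\bar g\sum_jF(y_j-y_i)+e_i,\qquad |e_i|\le\frac{9L}{\omega}\sum_{j\sim i}(v_i+v_j).
\]

Let $X=\sum_id_i(y)v_i(x)$ and $Y=\sum_id_i(y)v_i(y)$. Since $\sum_i\sum_{j\sim i}(v_i+v_j)=2X$, we have $\sum_i|e_i|\le18LX/\omega$. Likewise, \eqref{eq:FF} and $d_i\le n$ give $|X-Y|\le8LnX/\omega$. Lemma~\ref{lem:lyap}, applied after rescaling time by $\bar g$, yields
\[
\frac d{dt}V(y)\le-\bar g\Big(1-\frac{8Ln}{\omega}\Big)X+\frac{18C_1Ln}{\omega}X\le-\frac{\bar g}{4}X,
\]
provided $C_0$ is large enough in terms of $C_1$. As $V\ge0$, the function $X$ is integrable on $[0,\infty)$. Since $\sum_i|\dot x_i|\le\sum_iv_i\le X$, the trajectory has finite length and a limit $x^*$. Each $v_i(x(t))$ is integrable and tends to $v_i(x^*)$, so $v_i(x^*)=0$. Any two limit positions are thus equal or at distance at least $1$.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{th:main} and \ref{th:narrow}}

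The upper bounds follow from Theorem~\ref{th:fast}. For the lower bounds, suppose that $n_0$ agents with $\min_i|\omega_i|=\omega_0$ have a non-constant periodic trajectory. Let $n\ge n_0$ and $m=\lfloor n/n_0\rfloor$. Replace agent $i$ by $m$ copies with position $x_i(mt)$ and orientation $\theta_i(mt)$. All attractions are multiplied by $m$, so this is again a trajectory. Place any remaining agents out of range of all others, with speed $m\omega_0$. We obtain
\begin{equation}\label{eq:clone}
\omega^*(n)\ge\lfloor n/n_0\rfloor\,\omega_0\ge\frac{\omega_0}{2n_0}\,n .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
If $\alpha<\pi/2$, apply Proposition~\ref{pr:polygon} with $k=4$, any $s\in(0,s_0]$, and $r=1-\kappa^2s^2/4$. Its hypothesis holds because $r^2+\kappa^2s^2>1$. If $\alpha\ge\pi/2$, apply Proposition~\ref{pr:right} or \ref{pr:ring}. In each case \eqref{eq:clone} concludes the proof.
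\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:narrow}]
a) Take again $k=4$ and $r=1-\kappa^2s^2/4$. For $f=f_0$, the trajectory of Proposition~\ref{pr:polygon} is robust, and \eqref{eq:omega} reads $\omega=\alpha/\log(r/(r-s))$. This is continuous in $s$ and tends to infinity as $s\to0$, so it takes every sufficiently large value.

b) Let $k=5$ and $\delta_0=\kappa s_0/5$. Take $s=5\delta/\kappa$ and $r=1-5\delta/4$. Then $r<1-\delta$, and
\[
|r+\kappa s\zeta|\ge r+5\delta\cos(2\pi/5)>1+\delta/4 .
\]
Proposition~\ref{pr:polygon} gives a robust trajectory of six agents with
\[
\omega=\frac{\alpha}{\log(r/(r-s))}\ge\frac{\alpha}{2s}=\frac{\alpha\kappa}{10\delta}.
\]
The lower bound follows from \eqref{eq:clone}.
\end{IEEEproof}

\begin{remark}
The robots of \cite{MH} are blind at short range. They secure reciprocity by using one threshold distance to start an interaction and another to answer it, with a margin proportional to the maximal velocity times the sensing period. The example in part b) shows that a margin of this order is needed for the analogous rule at the outer edge of the range. There, velocities are at most $1$ and the period is $O(\delta)$. Every attraction takes place at distance at most $1-5\delta/4$, yet every chance to answer it occurs at distance more than $1+\delta/4$.
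\end{remark}

\section{Conclusion}\label{sec:ccl}

Integral reciprocity along the trajectory, as assumed in \cite{MH}, cannot be replaced by integral symmetry at frozen states. For rotating sensors with a Lipschitz profile of finite range, any blind sector allows perpetual motion, and the rotation speed needed to exclude it grows linearly with the number of agents. With a sharp cutoff and an aperture below a right angle, no speed excludes it.

Two questions remain open. Our examples need commensurate rotation speeds, and we do not know the critical speed when the speeds are required to be rationally independent. Also, we proved robustness only for narrow sensors whose profile is constant on most of the range. We do not know whether wide sensors can oscillate from an open set of initial conditions.

\begin{thebibliography}{99}
\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, 2013.
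\bibitem{MG} S.~Martin and A.~Girard, ``Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights,'' \emph{SIAM J. Control Optim.}, vol.~51, no.~3, 2013.
\bibitem{MH} S.~Martin and J.~M. Hendrickx, ``Continuous-time consensus under non-instantaneous reciprocity,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, pp.~2484--2495, 2016. arXiv:1409.8332.
\bibitem{PFT} R.~Parasnis, M.~Franceschetti, and B.~Touri, ``A Perron--Frobenius theorem for strongly aperiodic stochastic chains,'' arXiv:2204.00573.
\bibitem{PC} A.~V. Proskurnikov and G.~C. Calafiore, ``Delay robustness of consensus algorithms: Continuous-time theory,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~9, pp.~5301--5316, 2023.
\bibitem{BCGR} M.~Bentaibi, L.~Caravenna, J.-P.~A. Gauthier, and F.~Rossi, ``Consensus in multiagent systems under communication failure,'' arXiv:2410.10486.
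\bibitem{AAA} M.~M. Asadi, A.~Ajorlou, and A.~G. Aghdam, ``Distributed control of a network of single integrators with limited angular fields of view,'' \emph{Automatica}, vol.~63, 2016.
\bibitem{ET} S.~R. Etesami and B.~Touri, ``Heterogeneous Hegselmann--Krause dynamics need not converge,'' arXiv:2610.20783.
\bibitem{HOW} P.~Hegarty, D.~Ognissanti, and E.~Wedin, ``Non-convergence in heterogeneous Hegselmann--Krause dynamics: The bounded influence model,'' arXiv:2610.37246.
\bibitem{PZ} A.~V. Proskurnikov and I.~Zabarianska, ``Cycles of arbitrary period in multidimensional heterogeneous Hegselmann--Krause dynamics,'' arXiv:2611.21656.
\bibitem{MBF} J.~A. Marshall, M.~E. Broucke, and B.~A. Francis, ``Formations of vehicles in cyclic pursuit,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~11, 2004.
\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002, ch.~10.
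\bibitem{HO} J.~M. Hendrickx and A.~Olshevsky, ``On symmetric continuum opinion dynamics,'' \emph{SIAM J. Control Optim.}, vol.~54, no.~5, 2016.
\bibitem{Filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\end{thebibliography}

\end{document}
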